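# Information Relaxation Bounds without Penalties

Claude

*Autonomous unpublished manuscript*

## Abstract

We study perfect information bounds for infinite horizon Markov decision processes, following Brown and Haugh (2017). These bounds are usually weak unless a penalty, built from a good approximate value function, charges for the use of future information. The bounds also depend on how state transitions are coupled across policies, and we show that this choice can replace the penalty. Our main result concerns an explicit reformulation that uses only the transition probabilities. For finite, irreducible problems in which all actions at a state share the same possible successors, and for almost every cost function, its unpenalized duality gap tends to zero as the discount factor δ tends to one. The gap here is measured in total cost. With the usual reformulations it can grow like 1/(1−δ) on the same problems. We then identify the best reformulation for any problem with countably many states. Its gap is exponentially small in 1/(1−δ) for nondegenerate finite problems, and it at least halves the error of any subsolution at every discount factor. Finally, we prove strong duality for pathwise average costs, with no penalty when the optimal average cost is constant.

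**Keywords:** infinite horizon dynamic programs, information relaxations, coupling, random time changes, average cost.

## 1. Introduction

To show that a policy for a stochastic dynamic program (DP) is nearly optimal, one needs a lower bound on the optimal cost. Information relaxations supply such a bound by revealing the future and averaging the values of the resulting deterministic "inner problems." Since foresight is valuable, Brown, Smith, and Sun (2010; hereafter BSS) add a penalty for using it. Their ideal penalty closes the duality gap, but it is built from the optimal value function.

Brown and Haugh (2017; hereafter BH) observe that the DP may be reformulated before the information is revealed. They close by asking whether one can optimize over reformulations, and how the theory extends beyond discounted costs.

Their multiclass queue shows how much the formulation matters. Each period brings either an arrival or a service token for one class. A server who sees the future can always turn to the class whose token comes next, and so does the work of one server per class. This advantage comes from the way the randomness is represented. The transition probabilities fix the law of each policy's trajectory, but they leave open the joint law across policies.

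In this paper, we show that a suitable joint law makes perfect information almost worthless. Write $H=1/(1-\delta)$ for the effective horizon. Our main result, Theorem 3.1, attaches a Poisson clock to each possible transition and lets the actions set the speeds of the clocks. The decision maker sees every clock in advance and may choose any sequence of actions. For a broad class of finite problems, her expected *total* saving over the optimal stationary policy is $O(H^{-1/4}\log^3H)$, while total costs are of order $H$.

We then optimize over all reformulations. For the three-state DP in Example 2.1, the results compare as follows.

| Reformulation | Uses the costs? | Gap with no penalty |
|---|---|---|
| Any with one independent shock per period | May do so | At least $0.3\,\delta H$ |
| Poisson clocks | No | $O(H^{-1/4}\log^3 H)$ |
| Best possible | Yes | At most $e^{-\kappa H}$ |

These results concern the quality of the bounds. We do not claim that the inner problems are easy to solve, and the best reformulation, like the ideal penalty, is defined through the solution of a control problem.

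### 1.1. Literature Review and Outline

Martingale duality was developed for optimal stopping by Rogers (2002) and Haugh and Kogan (2004), and for general DPs by Rogers (2007) and BSS. Balseiro and Brown (2019) use penalties to obtain asymptotically tight bounds where unpenalized bounds are weak. Desai, Farias, and Moallemi (2012) prove error bounds of order $\sqrt H$ for optimal stopping. Chen and Goldberg (2018) iterate dual bounds for optimal stopping, and Chen et al. (2020) show that $T+1$ dual iterations solve a general $T$-period DP. These papers hold the coupling fixed. Yoon et al. (2008) note that the correlation among sampled outcomes matters in hindsight planning.

The closest earlier work on optimizing the coupling is Shahn (2026). For finite horizon treatment problems, he derives sharp bounds on the value of an oracle over all joint laws of counterfactual outcomes. With a success-or-failure outcome, the oracle may do no better than the optimal adaptive rule. We make no claim of novelty for the finite horizon case of Theorem 4.1. Its proof carries a quantile level as an extra state, an idea used by Li, Zhong, and Brandeau (2022). Our contribution in Section 4 is the infinite horizon theory and the bounds on the gap.

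The Poisson clocks are the random time change representation of Kurtz (1980). Rathinam, Sheppard, and Khammash (2010) use it to couple two simulations for sensitivity analysis. We must instead control all action sequences at once, including those chosen after the clocks are seen. The advantage of couplings that do not proceed period by period is familiar from Griffeath (1975).

Section 2 sets up the problem. Section 3 studies the clock reformulation, Section 4 studies the best reformulation, and Section 5 concludes. Most proofs are in Appendix A.

## 2. Problem Formulation and Basic Duality Results

### 2.1. The Primal Dynamic Program

The state space $\mathbb X$ is countable, the action sets $A(x)$ are finite, and the costs $c(x,a)$ are bounded. The initial state is $x_0$ and the transition probabilities are $p(y|x,a)$. We write $Pv(x,a)=\sum_y p(y|x,a)v(y)$ and $\operatorname{sp}(v)=\sup v-\inf v$.

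A *history* $h_t=(x_0,a_0,\dots,x_t)$ has feasible actions and transitions of positive probability. We write $hax$ for $h$ extended by action $a$ and state $x$. A *trajectory* is an infinite history, and trajectories carry the product topology. A *policy* $\alpha$ maps histories to feasible actions and induces a law $\mathbb P_\alpha$ on trajectories. The optimal discounted cost is $v^\star$, and we set
$$\Delta(x,a)=c(x,a)+\delta Pv^\star(x,a)-v^\star(x)\ \ge 0 .$$
As in BH, a bounded function $v$ is a *subsolution* if $v(x)\le c(x,a)+\delta Pv(x,a)$ for all feasible $(x,a)$.

Some results use the following condition.

**Assumption 1.** The set $\mathbb X$ is finite. There are a stationary policy $\alpha^\star$ and a number $\gamma>0$ such that, for all $\delta$ close to one, $\Delta(x,a)\ge\gamma$ whenever $a\ne\alpha^\star(x)$. The Markov chain under $\alpha^\star$ is irreducible.

If $\mathbb X$ is finite and every stationary policy is irreducible, Assumption 1 holds for all $c$ outside finitely many hyperplanes. To see this, let $v_\alpha$ be the value of a stationary policy $\alpha$ and take $a\neq\alpha(x)$. As $\delta\to1$, the quantity $c(x,a)+\delta Pv_\alpha(x,a)-v_\alpha(x)$ converges to a linear function of $c$ in which $c(x,a)$ has coefficient one. Exclude the zeros of these functions, and let $\alpha^\star$ be Blackwell optimal (Puterman 1994, Ch. 10).

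Throughout, $K$ and $\kappa$ denote positive constants that may change from line to line. They may depend on $p$ and $c$, but not on $\delta$.

### 2.2. Reformulations and Duality

A *scenario* $S$ assigns a next state $S(h,a)$ to every history and feasible action. A history or trajectory is *attainable* if $x_{s+1}=S(h_s,a_s)$ at each of its steps. A *reformulation* is a random scenario such that, for every history,
$$\mathbb P(h_t\text{ is attainable})=\prod_{s<t}p(x_{s+1}|x_s,a_s). \tag{1}$$
For a Borel function $C$ of the trajectory, the inner problem has value
$$Z(C)=\inf\{C(z):z\text{ is an attainable trajectory}\}.$$
We complete the probability space so that $Z(C)$ is measurable.

**Lemma 2.1 (Weak Duality).** *For every reformulation and every $y$,*
$$\mathbb P(Z(C)<y)\ \ge\ F(y):=\sup_\alpha\mathbb P_\alpha(C<y).$$
*If $C$ is bounded below, then $\mathbb E[Z(C)]\le\inf_\alpha\mathbb E_\alpha[C]$.*

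*Proof.* Running $\alpha$ in the scenario produces an attainable trajectory, which has law $\mathbb P_\alpha$ by (1). □

The penalty generated by a bounded function $v$ gives the objective
$$C_v=\sum_{t\ge0}\delta^t\big(c(x_t,a_t)+\delta Pv(x_t,a_t)-\delta v(x_{t+1})\big).$$
Thus $C_0$ is the unpenalized cost. With $r=c+\delta Pv-v$ and $e=v^\star-v$, telescoping gives
$$C_v=v(x_0)+\sum_{t\ge0}\delta^t r(x_t,a_t)
=v^\star(x_0)+\sum_{t\ge0}\delta^t\big(\Delta(x_t,a_t)+\delta e(x_{t+1})-\delta Pe(x_t,a_t)\big). \tag{2}$$
The *gap* is $v^\star(x_0)-\mathbb E[Z(C_v)]$.

### 2.3. Synchronous Reformulations

A reformulation is *synchronous* if $S(h_t,a)=f_t(h_t,a,w_{t+1})$ for independent shocks $w_1,w_2,\dots$. This class contains the usual state transition functions. Let $q_{x,a}$ be the quantile function of $c(x,a)+\delta v^\star(y)$ when $y\sim p(\cdot|x,a)$, and put
$$\psi(x)=v^\star(x)-\int_0^1\min_{a\in A(x)}q_{x,a}(u)\,du .$$
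This number is positive unless one of these distributions is stochastically smallest.

**Proposition 2.1 (Limits of Synchronous Reformulations).** *With no penalty, every synchronous reformulation has a gap of at least $H\inf_x\psi(x)$. Under Assumption 1 and for $\delta$ close to one, the gap is also at least $\kappa H\max_x\psi(x)$.*

**Example 2.1.** Let $\mathbb X=\{0,1,2\}$, $x_0=0$, and $c(x,a)=x$. In every state, a safe action has transition probabilities $(0.1,0.8,0.1)$ and a risky action has $(0.4,0.1,0.5)$. The safe action is optimal, $v^\star(x_0)=\delta H$, and $\psi\equiv0.3\delta$. Every unpenalized synchronous bound is therefore at least 30% too low, at every discount factor.

## 3. Duality with the Clock Reformulation

### 3.1. Changing the State Transitions

Let $\mathbb X$ be finite. Let $\mathcal I$ be the set of pairs $(x,y)$, including those with $x=y$, such that $p(y|x,a)>0$ for some $a$. Give each $i\in\mathcal I$ an independent unit-rate Poisson process $N_i$ and a clock $\tau_i$ that starts at zero.

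When action $a$ is taken in state $x$, each clock $\tau_{(x,y)}$ runs at speed $p(y|x,a)$ and all other clocks stand still. The period ends when a running clock reaches the next point of its Poisson process. The corresponding $y$ is the next state, and we write $L_t$ for the length of period $t$. The clocks are never reset.

Under any policy and given the past, $L_t$ is exponential with mean one, and the next state is independent of $L_t$ with law $p(\cdot|x,a)$. Hence (1) holds. Since there are countably many histories, almost surely no ties occur in any of them.

Write $c=c_0+c_1$, where $c_0(x)=\min_a c(x,a)$. We let the action-dependent part of the cost accrue over the length of the period:
$$C^{\rm cl}=\sum_{t\ge0}\delta^t\big(c_0(x_t)+L_t\,c_1(x_t,a_t)\big).$$
If costs depend only on the state, then $C^{\rm cl}=C_0$. In general, the random weights leave every policy's expected cost unchanged, as do the random weights in the absorption time formulation of BH. Let $Z^{\rm cl}$ be the infimum of $C^{\rm cl}$ over all attainable trajectories.

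### 3.2. Duality Results

**Theorem 3.1 (Asymptotic Strong Duality without Penalties).** *Under Assumption 1, the following hold for all $\delta$ close to one.*

*(i) We have $0\le v^\star(x_0)-\mathbb E[Z^{\rm cl}]\le K\log H$.*

*(ii) If, in addition, $p(y|x,\alpha^\star(x))>0$ for every $(x,y)\in\mathcal I$, then*
$$0\ \le\ v^\star(x_0)-\mathbb E[Z^{\rm cl}]\ \le\ K H^{-1/4}\log^3H .$$

Together with the discussion after Assumption 1, this gives a statement whose hypotheses on the DP involve only the transition probabilities.

**Corollary 3.1.** *Suppose $\mathbb X$ is finite, the support of $p(\cdot|x,a)$ does not depend on $a$, and all states communicate. Then, for every $c$ outside finitely many hyperplanes, $v^\star(x_0)-\mathbb E[Z^{\rm cl}]\to0$ as $\delta\to1$.*

The cost of $\alpha^\star$ is at least $Z^{\rm cl}$ in every scenario, and the mean difference is the gap. So the theorem also says that one stationary policy, fixed in advance, nearly solves the inner problem in most scenarios.

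The intuition is as follows. In a synchronous reformulation, an unfavorable shock that is avoided is gone forever. With clocks, an unfavorable transition can be postponed, but its Poisson point remains. Cumulative luck is then a function of the clock readings, and moving those readings far from their values under $\alpha^\star$ requires spending time on suboptimal actions. This gives part (i). For part (ii), discounting averages the remaining differences in luck over about $H$ periods. We show that these differences cancel, uniformly over all trajectories that could be competitive.

Neither the margin $\gamma$ nor the support condition can simply be dropped.

- Change the risky action in Example 2.1 to $(0.45,0.1,0.45)$. The two constant policies then have equal means and different variances. In any reformulation the gap is at least half the mean absolute difference of their costs, which is of order $\sqrt H$ by the central limit theorem.
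- Suppose $\alpha^\star$ has deterministic transitions and another policy saves a fixed amount with a fixed probability. Then the gap is bounded away from zero in every reformulation.

### 3.3. Application to the Multiclass Queue

In the finite-buffer queue of BH, costs depend only on the state and every nonidling stationary policy is irreducible. With service tokens, the unpenalized bound is at most the cost of a system with one server per class. With clocks, it is within $K\log H$ of the optimal total cost whenever the margin in Assumption 1 is positive.

## 4. The Best Reformulation

We now return to countable state spaces and allow the reformulation to depend on the objective.

### 4.1. Duality Results

Below, $U$ is uniform on $(0,1)$. All of our constructions come from one lemma.

**Lemma 4.1 (Monotone Coupling).** *For each history $h$, let $Q(h,\cdot):(0,1)\to[-\infty,\infty]$ be nondecreasing. Suppose that, for every $h$ ending in a state $x$, every $a\in A(x)$, and every $y\in\mathbb R$,*
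$$\mathbb P(Q(h,U)<y)\ \ge\ \sum_{x'}p(x'|x,a)\,\mathbb P(Q(hax',U)<y). \tag{3}$$
*Then there is a reformulation, with a random level $U_h\in(0,1)$ at each attainable history, such that $U_{h_0}$ is uniform and, almost surely, $Q(h_t,U_{h_t})$ is nondecreasing in $t$ along every attainable trajectory.*

Let $q_\alpha(u)=\sup\{y:\mathbb P_\alpha(C<y)\le u\}$ be the $u$-quantile of $C$ under $\alpha$.

**Theorem 4.1 (Optimal Reformulation).**

*(i) If $C$ is upper semicontinuous, possibly with infinite values, then some reformulation satisfies $\mathbb P(Z(C)<y)=F(y)$ for all $y$.*

*(ii) If $C$ is bounded and Borel, then the supremum of $\mathbb E[Z(C)]$ over all reformulations equals $\int_0^1\inf_\alpha q_\alpha(u)\,du$.*

By Lemma 2.1, the reformulation in (i) makes the inner value stochastically largest. It leaves the decision maker only the advantage of knowing in which quantile her cost will fall.

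Part (i) applies to every $C_v$. It also applies to any fixed change of measure in BH. For this, add time to the state, replace $p$ by the new transition probabilities, and let $C$ be the likelihood-weighted cost, with $C=\infty$ if absorption never occurs.

The lemma also gives a version of Ville's (1939) inequality that survives perfect information.

**Corollary 4.1.**

*(i) Let $W\ge0$ be a function of histories with $W(h_0)\le1$ and $W(h)\ge\sum_{x'}p(x'|x,a)W(hax')$ for every $h$ ending in $x$ and every $a\in A(x)$. Then there is a reformulation, with a uniform variable $U$, in which almost surely $W(h)\le1/U$ for every attainable $h$.*

*(ii) If a Borel set of trajectories has probability zero under every policy, then there is a reformulation in which almost surely none of its trajectories is attainable.*

### 4.2. Quality of the Information Relaxation Bounds

Let $\mathcal Dv(x)$ be the largest value of $\mathbb E[Z(C_v)]$ over reformulations when $x_0=x$. Let $\|\cdot\|$ be the supremum norm.

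**Theorem 4.2 (Bound Guarantees).**

*(i) For every bounded $v$, $\ \|v^\star-\mathcal Dv\|\le\operatorname{sp}(v^\star-v)\sqrt{\pi H/8}$.*

*(ii) If $v$ is a subsolution, then so is $\mathcal Dv$, and $\|v^\star-\mathcal Dv\|\le\frac12\|v^\star-v\|$.*

*(iii) Suppose Assumption 1 holds and the chain under $\alpha^\star$ is aperiodic. Suppose this chain has two closed paths from some state with equal lengths and different total costs. Then, for $v=0$ and $\delta$ close to one, $\|v^\star-\mathcal Dv\|\le e^{-\kappa H}$.*

For an arbitrary reformulation, (2) gives only the bound $\operatorname{sp}(v^\star-v)H$. Part (i) obtains for all DPs the order $\sqrt H$ known for optimal stopping. The example with tied actions in Section 3.2 shows that this order is sharp.

BH prove that an information relaxation does no worse than its subsolution, and they observe that the improvement fades as $\delta$ grows. Part (ii) shows that the best reformulation removes at least half of the error for every $\delta$. Iterating $k$ times reduces the error by a factor of $2^k$, whatever the horizon.

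### 4.3. Average Costs

Call $C$ *invariant* if it is unchanged when the first state and action of a trajectory are deleted. Examples are the pathwise upper and lower long-run average costs. Let $g(x)$ be the infimum of $\mathbb E_\alpha[C]$ from initial state $x$.

**Theorem 4.3 (Strong Duality for Long-Run Criteria).** *Let $C$ be bounded, Borel, and invariant, and let*
$$\Pi=\liminf_{T\to\infty}\sum_{t<T}\big(Pg(x_t,a_t)-g(x_{t+1})\big).$$
*Then $\mathbb E_\alpha[\Pi]\le0$ for every policy, and some reformulation satisfies $Z(C+\Pi)=g(x_0)$ almost surely. In particular, if $g$ is constant, then $Z(C)=g$ almost surely.*

The theorem requires no recurrence condition, no optimal policy, and no solution of the average cost optimality equation.

### 4.4. Reformulations That Do Not Depend on the Costs

The constants in Theorem 3.1 depend on the DP. The next result shows that any reformulation chosen without knowing the costs must pay for the number of possible value functions, and it determines the worst-case price.

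**Proposition 4.1.**

*(i) Given $p$, $\delta$, and bounded functions $v_1,\dots,v_N$, there is one reformulation such that, for every cost function and every $v_j$ that is a subsolution for it,*
$$\mathbb E[Z(C_0)]\ \ge\ v_j(x_0)-\operatorname{sp}(v_j)\sqrt{H(1+\log N)/2}.$$

*(ii) Let $H\ge2$ and $1\le n\le H$. There are transition probabilities on $3n$ states and $2^n$ cost functions, each with $\operatorname{sp}(v^\star)=2$, such that every reformulation has an unpenalized gap of at least $\sqrt{nH}/16$ for one of them.*

## 5. Conclusion

We have shown that the weakness of unpenalized perfect information bounds can be due almost entirely to the representation of the DP. One explicit representation closes the gap as $\delta\to1$ for a broad class of finite problems, without any approximate value function. Optimizing over representations gives guarantees for all countable-state problems and strong duality for average costs.

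The main open issue is computational. Our reformulations add clock readings or a quantile level to the state of the inner problem. It would be useful to know how much of the benefit remains when states share clocks, or when the inner problem is itself relaxed. We also do not know the sharp rate in Theorem 3.1(ii).

## A. Proofs

### A.1. Synchronous Reformulations

**Proof of Proposition 2.1.** By (1) and independence, $f_t(h_t,a,w_{t+1})$ has law $p(\cdot|x_t,a)$ for each fixed history and action. For any joint law, $\mathbb P(\min_aY_a<y)\ge\max_a\mathbb P(Y_a<y)$. Hence $\mathbb E[\min_aY_a]$ is at most the integral of the minimum of the quantile functions.

In each period, choose $a_t$ to minimize $c(x_t,a)+\delta v^\star(f_t(h_t,a,w_{t+1}))$. Then $h_t$ depends only on $w_1,\dots,w_t$, and
$$\mathbb E[c(x_t,a_t)+\delta v^\star(x_{t+1})\mid w_1,\dots,w_t]\le v^\star(x_t)-\psi(x_t).$$
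Multiplying by $\delta^t$ and summing gives the first claim.

For the second, use this rule only in one state $x$ and follow $\alpha^\star$ elsewhere. The gap is then at least $\psi(x)\sum_t\delta^t\mathbb P(x_t=x)$. By irreducibility, each block of $|\mathbb X|$ periods contains a visit to $x$ with probability at least $\kappa$. The sum is therefore at least $\kappa H$. □

### A.2. The Clock Reformulation

**Proof of Theorem 3.1.** Put $Y_i(s)=N_i(s)-s$. For an attainable trajectory, let $\tau(t)$ be the vector of clock readings at the start of period $t$, and define
$$k_t=\sum_{s<t}L_s\mathbb 1\{a_s\ne\alpha^\star(x_s)\},\qquad M_t=\sum_{i\in\mathcal I}b_iY_i(\tau_i(t)),\qquad b_{(x,y)}=c_0(x)+\delta v^\star(y)-v^\star(x).$$
A star marks the same quantities along the trajectory of $\alpha^\star$, whose cost is $C^\star$. Since $\mathbb E[C^\star]=v^\star(x_0)$, the gap equals $\mathbb E[C^\star-Z^{\rm cl}]\ge0$.

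The difference $|v^\star(x)-v^\star(y)|$ is at most $2\|c\|$ times the mean time to reach $y$ from $x$ under $\alpha^\star$. Also $(1-\delta)\|v^\star\|\le\|c\|$. So $|b_i|\le B$ for a constant $B>0$ independent of $\delta$.

*Step 1: A pathwise identity.* In period $t$, the quantity $Y_{(x_t,y)}(\tau_{(x_t,y)})$ changes by $\mathbb 1\{x_{t+1}=y\}-L_tp(y|x_t,a_t)$, and the other terms of $M_t$ do not change. Therefore
$$c_0(x_t)+L_tc_1(x_t,a_t)=v^\star(x_t)-\delta v^\star(x_{t+1})+L_t\Delta(x_t,a_t)+M_{t+1}-M_t .$$

Let $\Gamma=\max_i\sup_{s\ge0}(s-2N_i(s))$, which has an exponential tail. Since $N_i(\tau_i(t))\le t$, every attainable trajectory satisfies $\tau_i(t)\le2t+\Gamma$, and so $|M_t|\le K(t+\Gamma)$. We may thus sum by parts to obtain
$$C^{\rm cl}-C^\star\ \ge\ (1-\delta)\sum_{t\ge1}\delta^{t-1}\big(\gamma k_t+M_t-M_t^\star\big). \tag{4}$$

Let $T=\lceil3H\log H\rceil$, so that $\delta^T\le H^{-3}$. Call an event *likely* if its complement has probability $O(T^{-4})$.

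The terms of (4) with $t>T$ sum to at least $-K\delta^T(T+H+\Gamma)$, and so contribute $O(1/H)$ to the gap. Moreover, (4) gives $C^\star-Z^{\rm cl}\le K(H+\Gamma)$. By Cauchy–Schwarz, the complement of a likely event also contributes $O(1/H)$. It remains to bound the first $T$ terms of (4) on a likely event, uniformly over attainable trajectories.

*Step 2: Stability of the clocks.* Let $\ell_{xa}$ be the total length of the periods before $t$ in which the pair $(x,a)$ was used. Then $\tau_{(x,y)}(t)=\sum_a\ell_{xa}p(y|x,a)$. The number of transitions of type $i$ in these periods is $\tau_i(t)+Y_i(\tau_i(t))$. Writing $\mathbf 1_x$ for a unit vector and counting transitions, we get
$$\sum_{x,a}\ell_{xa}=t-\sum_iY_i(\tau_i(t)),$$
$$\sum_{x,a}\ell_{xa}\big(p(\cdot|x,a)-\mathbf 1_x\big)=\mathbf 1_{x_t}-\mathbf 1_{x_0}-\sum_{i=(x,y)}Y_i(\tau_i(t))(\mathbf 1_y-\mathbf 1_x).$$

Consider the linear map that sends $\ell$ to these two left sides together with the coordinates $\ell_{xa}$ for $a\ne\alpha^\star(x)$. An element of its kernel is an invariant signed measure of mass zero for the chain under $\alpha^\star$. By irreducibility, the map is injective. Subtracting the identities for $\alpha^\star$ therefore gives, for a fixed $K_0$,
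$$\|\tau(t)-\tau^\star(t)\|_1\le K_0(1+k_t+\rho_t),\qquad \rho_t:=\sum_i\big|Y_i(\tau_i(t))-Y_i(\tau_i^\star(t))\big|. \tag{5}$$

Fix $\eta>0$ with $2\eta K_0\le\min\{1,\gamma/(2B)\}$. For large enough $K$, it is likely that $\Gamma\le T$ and
$$|Y_i(s')-Y_i(s)|\le\eta|s'-s|+K\log T\quad\text{for all }i\text{ and all }s,s'\in[0,3T]. \tag{6}$$
For integer $s$ and $s'$, this follows from the Poisson Chernoff bound and a union bound. For other values, use $Y_i(\lfloor s\rfloor)-1\le Y_i(s)\le Y_i(\lceil s\rceil)+1$.

On this event, all clock readings up to period $T$ lie in $[0,3T]$. Combining (5) and (6) gives $\rho_t\le2\eta K_0k_t+K\log T$. Hence, for a fixed $K_1\geq 1$, every attainable trajectory and every $t\le T$ satisfy
$$|M_t-M_t^\star|\le\tfrac12\gamma k_t+K_1\log T,\qquad\|\tau(t)-\tau^\star(t)\|_1\le K(k_t+\log T). \tag{7}$$
Substituting the first inequality in (4) proves part (i).

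*Step 3: Reduction to small deviations.* Put $\bar k=2K_1\gamma^{-1}\log T$. By (7), the terms of (4) with $t\le T$ and $k_t>\bar k$ are nonnegative. The other terms form an initial segment, because $k_t$ is nondecreasing. The weights $\delta^{t-1}$ decrease from one, so summation by parts bounds that segment below by
$$-\frac BH\sum_i\ \max_{j\le T:\ k_j\le\bar k}|J_{ij}|,\qquad J_{ij}:=\sum_{t=1}^j\big(Y_i(\tau_i(t))-Y_i(\tau_i^\star(t))\big). \tag{8}$$

*Step 4: Counting the remaining trajectories.* Let $m$ be the total number of actions. A *plan* is a set $D\subseteq\{0,\dots,T-1\}$ with one action assigned to each element. It defines a policy that takes the assigned action at times in $D$ when that action is feasible, and follows $\alpha^\star$ otherwise.

Under a fixed plan, the $L_t$ are independent exponentials with mean one. The probability that some plan with $|D|=n$ has $\sum_{t\in D}L_t\le\bar k$ is therefore at most
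$$\binom Tn m^n\frac{\bar k^n}{n!}\le\Big(\frac{\mathrm e^2mT\bar k}{n^2}\Big)^n .$$
For $n=\lceil(\mathrm e^3mT\bar k)^{1/2}\rceil$ this is at most $\mathrm e^{-n}$, so it is likely that no such plan exists.

On that event, an attainable trajectory with $k_j\le\bar k$ departs from $\alpha^\star$ fewer than $n$ times before period $j$. Otherwise its first $n$ departures would form such a plan. Its first $j$ periods thus agree with those of a plan with $|D|<n$. The number of these plans is at most
$$(mT+1)^n\le\exp\big(K\sqrt T\log^{3/2}T\big). \tag{9}$$

*Step 5: Cancellation.* Fix a plan, $i$, and $j$. Then
$$J_{ij}=\int_0^\infty\varphi(s)\,dY_i(s),\qquad\varphi(s)=\sum_{t=1}^j\big(\mathbb 1\{s\le\tau_i(t)\}-\mathbb 1\{s\le\tau_i^\star(t)\}\big).$$
Let $\mathcal G_s$ be generated by $N_i$ on $[0,s]$ and by the *entire* paths of all the other Poisson processes. Then $N_i$ is a Poisson process for this filtration. Running a fixed policy for $t$ periods reads $N_i$ only up to $\tau_i(t)$. So $\tau_i(t)$ and $\tau_i^\star(t)$ are stopping times, and $\varphi$ is predictable.

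We now use the support condition. Given the past, each block of $|\mathbb X|$ periods advances $\tau_i^\star$ by at least $\kappa$ with probability at least $\kappa$. By Chernoff and union bounds, it is likely that
$$\tau_i^\star(t')-\tau_i^\star(t)\ge\kappa(t'-t)-K\log T\quad\text{for all }i\text{ and all }0\le t\le t'\le T. \tag{10}$$

Suppose the events of Step 2 and (10) hold, and that $k_j\le\bar k$. By (7), the $t$-th term of $\varphi(s)$ vanishes unless $|\tau_i^\star(t)-s|\le K\log T$. By (10), at most $d:=K\log T$ values of $t$ have this property, where $d$ is deterministic and does not depend on the plan. Hence $J_{ij}$ equals
$$\tilde J_{ij}:=\int_0^{3T}\max\{-d,\min\{\varphi(s),d\}\}\,dY_i(s).$$

The integrand in $\tilde J_{ij}$ is predictable and always bounded by $d$. The exponential martingale for Poisson integrals, with $\mathrm e^u-1-u\le u^2$ for $|u|\le1$, gives $\mathbb E[\exp(\lambda\tilde J_{ij})]\le\exp(3T\lambda^2d^2)$ for $|\lambda|\le1/d$. Thus
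$$\mathbb P(|\tilde J_{ij}|>y)\le2\exp\big(-y^2/(12Td^2)\big)\qquad\text{for }0\le y\le6Td .$$
For $y=T^{3/4}\log^2T$, the right side is at most $2\exp(-\kappa\sqrt T\log^2T)$. By (9), it is likely that $|\tilde J_{ij}|\le y$ for all $i$, all $j\le T$, and all plans with $|D|<n$.

On the intersection of our likely events, (8) is at least $-KH^{-1}T^{3/4}\log^2T$ for every attainable trajectory. This is at least $-KH^{-1/4}\log^3H$, which proves part (ii). □

### A.3. The Best Reformulation

**Proof of Lemma 4.1.** Fix $h$ ending in $x$ and $a\in A(x)$. Let $X'\sim p(\cdot|x,a)$, let $U'$ be an independent uniform, and set $Y=Q(haX',U')$. Let $V$ be the probability integral transform of $Y$, randomized at atoms. Then $V$ is uniform, and almost surely $Y$ equals its quantile function evaluated at $V$. The function $Q(h,\cdot)$ agrees almost everywhere with the quantile function of $Q(h,U)$. So (3) gives $Q(h,V)\le Y$ almost surely. Let $\Lambda_{h,a}(u,\cdot)$ be the conditional law of $(X',U')$ given $V=u$.

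Draw $U_{h_0}$ uniformly. At each attainable $h$ and for each $a$, draw $(x',u')$ from $\Lambda_{h,a}(U_h,\cdot)$ using fresh randomness. Set $S(h,a)=x'$ and $U_{hax'}=u'$. Define $S$ arbitrarily at other histories.

By induction, (1) holds and $U_h$ is uniform given that $h$ is attainable. For each $(h,a)$, the event that $h$ is attainable and $Q(hax',U_{hax'})<Q(h,U_h)$ is null. There are only countably many such pairs. □

We use the following regularity theorem of Maitra, Purves, and Sudderth (1992). For every Borel set $E$ of trajectories,
$$\sup_\alpha\mathbb P_\alpha(E)=\inf\Big\{\sup_\alpha\mathbb P_\alpha(O):O\supseteq E,\ O\text{ open}\Big\}. \tag{11}$$
They prove this for analytic sets in measurable gambling houses, with $O$ of the form $\{\sigma<\infty\}$ for a Borel stopping time $\sigma$. We take histories as the states of the house, and then these sets are open.

Let $\mathbb P_{\alpha,h}$ be the law of the trajectory that starts with $h$ and continues under $\alpha$. For any Borel set $E$, the function $W_E(h)=\sup_\alpha\mathbb P_{\alpha,h}(E)$ satisfies
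$$W_E(h)\ge\sum_{x'}p(x'|x,a)W_E(hax'). \tag{12}$$
Indeed, one may take action $a$ and then follow a nearly optimal continuation.

**Proof of Theorem 4.1.** (i) Let $F(h,y)=W_{\{C<y\}}(h)$ and $Q(h,u)=\sup\{y:F(h,y)\le u\}$. The function $F(h,\cdot)$ is nondecreasing and left-continuous, so $Q(h,u)<y$ if and only if $u<F(h,y)$. Hence $\mathbb P(Q(h,U)<y)=F(h,y)$, and (12) gives (3).

Take the reformulation from Lemma 4.1, and suppose an attainable trajectory has $C<y$. By upper semicontinuity, $C<y$ on all trajectories that extend one of its histories $h_t$. Then $F(h_t,y)=1$, so
$$Q(h_0,U_{h_0})\le Q(h_t,U_{h_t})<y .$$
It follows that $Z(C)\ge Q(h_0,U_{h_0})$, and so $\mathbb P(Z(C)<y)\le F(y)$. Lemma 2.1 gives equality.

(ii) Rescale so that $0\le C<1$. Since $Q(h_0,u)=\inf_\alpha q_\alpha(u)$, the stated integral equals $\int_0^1(1-F(y))\,dy$. Lemma 2.1 shows that this is an upper bound.

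For the converse, fix $n$. By (11), there are open sets $O_j\supseteq\{C<j/n\}$ with $\sup_\alpha\mathbb P_\alpha(O_j)\le F(j/n)+1/n$ for $j=1,\dots,n$. Replacing $O_j$ by $\bigcap_{i\ge j}O_i$ makes them increasing. The function $C'(z)=n^{-1}\sum_j\mathbb 1\{z\notin O_j\}$ is upper semicontinuous, satisfies $C'\le C$, and has $\{C'<j/n\}=O_j$. The reformulation from part (i) for $C'$ gives
$$\mathbb E[Z(C)]\ge\frac1n\sum_{j=1}^n\Big(1-\sup_\alpha\mathbb P_\alpha(O_j)\Big)\ge\int_0^1(1-F(y))\,dy-\frac2n .\qquad□$$

**Proof of Corollary 4.1.** (i) Take $Q(h,u)=u/W(h)$. For $y>0$ we have $\mathbb P(Q(h,U)<y)=\min\{1,yW(h)\}$, so (3) follows from concavity. Lemma 4.1 gives $U_h/W(h)\ge U_{h_0}$ at every attainable $h$. Hence $W(h)\le1/U_{h_0}$.

(ii) By (11), the set lies in open sets $O_n$ with $W_{O_n}(h_0)\le2^{-n}$. By (12), the function $W=\sum_{n\ge1}W_{O_n}$ is finite and meets the conditions of (i). Along a trajectory in the set, each summand eventually equals one, so $W(h_t)\to\infty$. Part (i) excludes such trajectories. □

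### A.4. Bound Guarantees

**Proof of Theorem 4.2(i).** In (2), we have $\Delta\ge0$. The remaining summands are martingale differences with conditional range at most $\delta^t\operatorname{sp}(e)$. The Azuma–Hoeffding inequality gives
$$F(v^\star(x_0)-y)\le\exp\big(-2y^2/(H\operatorname{sp}(e)^2)\big).$$
By Theorem 4.1(i), the gap is at most the integral of the right side over $y>0$. This integral is $\operatorname{sp}(e)\sqrt{\pi H/8}$. □

**Proof of Theorem 4.2(ii).** We have $\mathcal Dv(x_0)=\mathbb E[Q(h_0,U)]$, and the stochastic order (3) gives, for each action $a$,
$$\mathcal Dv(x_0)\le\sum_{x'}p(x'|x_0,a)\big(c(x_0,a)+\delta Pv(x_0,a)-\delta v(x')+\delta\mathcal Dv(x')\big)=c(x_0,a)+\delta P\mathcal Dv(x_0,a).$$
As $x_0$ is arbitrary, $\mathcal Dv$ is a subsolution.

By (2), $C_v=v(x_0)+R$, where $R=\sum_t\delta^tr(x_t,a_t)$ and $r\ge0$. The optimal value function for the costs $r$ is $e\ge0$. We may assume $\|e\|>0$.

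Fix a policy $\alpha$ and $y>0$. Follow $\alpha$ until its next action would bring the accumulated part of $R$ to $y$ or more, and act optimally from that period on. The switch occurs with probability at most $\mathbb P_\alpha(R\ge y)$, so
$$e(x_0)\le y+\|e\|\,\mathbb P_\alpha(R\ge y).$$
Theorem 4.1(i) now gives
$$\mathcal Dv(x_0)-v(x_0)=\int_0^\infty\inf_\alpha\mathbb P_\alpha(R\ge y)\,dy\ \ge\ \frac{e(x_0)^2}{2\|e\|}.$$
The remaining gap is at most $e(x_0)-e(x_0)^2/(2\|e\|)\le\|e\|/2$. □

For part (iii), rescale so that $0\le c\le1$. Let $R_x$ be the discounted cost of $\alpha^\star$ from $x$, and let $R_{x,a}$ be the cost of taking $a$ first and then following $\alpha^\star$. Let $o$ be the state from which the two closed paths start. We first show that the law of $R_o$ is locally almost flat.

**Lemma A.1.** *For $\eta,\theta\in(0,1]$ there is $\kappa>0$ such that the following holds for $\delta$ close to one. There are a random variable $\tilde R$ with $|\tilde R-R_o|\le\eta$ and a bounded function $f\ge0$ such that, for all $y,y'$ and all intervals $I$,*
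$$f(y')\le \mathrm e^{\theta(1+|y-y'|)}f(y),\qquad\Big|\mathbb P(\tilde R\in I)-\int_If\Big|\le(1+|I|)\,\mathrm e^{-\kappa H}.$$

*Proof.* Call the two closed paths *loops*. By aperiodicity, we can append copies of one loop to both so that, with $\ell$ their common length, every state leads to $o$ in exactly $\ell$ steps with positive probability. Their discounted costs differ by an amount $b_\delta\le\ell$ that converges to some $b>0$.

Let *slot* $i$ be the time interval $[(2i+1)\ell,(2i+2)\ell]$, and put $\omega_i=b_\delta\delta^{(2i+1)\ell}$. The differences $\omega_i-\omega_{i+1}$ decrease in $i$ and are at most $2\ell^2/H$. Put $\beta=\min\{\eta,b/4\}$ and $n=\lfloor\beta H/(4\ell^2)\rfloor$, so that $\omega_n\ge\omega_0-\beta/2>\beta$.

For $i<n$, let $i'$ be the least index with $\omega_{i'}\le\omega_i-\beta$. Then $i'>n$ and
$$\beta\le\omega_i-\omega_{i'}\le\beta+2\ell^2/H .$$
The indices $i'$ are distinct. They are nondecreasing in $i$, and $i'=(i+1)'=j$ would give $\omega_i-\omega_{i+1}<\omega_{j-1}-\omega_j$, which is impossible.

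Call $i<n$ *active* if the chain traverses one loop in slot $i$ and the other loop in slot $i'$. Given the path up to the end of the previous slot, each loop fills a given slot with probability at least some $p_0>0$. So the number $N$ of active indices stochastically dominates a binomial$(n,p_0^2)$ variable. In particular, $\mathbb P(N<p_0^2n/2)\le \mathrm e^{-\kappa H}$.

Exchanging the two loops of an active index preserves probability. Condition on the trajectory obtained by putting the cheaper loop first for every active index, and let $R'$ be its cost. Then
$$R_o=R'+\sum_{i\text{ active}}\varepsilon_i(\omega_i-\omega_{i'}),$$
where the $\varepsilon_i$ are conditionally independent fair bits. Put $\tilde R=R'+\beta(\sum_i\varepsilon_i+U)$, with $U$ an independent uniform. Since $2n\ell^2/H\le\beta/2$, we have $|\tilde R-R_o|\le\beta\le\eta$. The conditional density of $\tilde R$ is $\beta^{-1}\pi_N(\lfloor(y-R')/\beta\rfloor)$, where $\pi_N$ is the binomial$(N,1/2)$ mass function.

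Recall that $\pi_N(k+1)/\pi_N(k)=(N-k)/(k+1)$. For small $\zeta>0$ and large $N$, neighboring values of $\pi_N$ therefore differ by a factor of at most $\mathrm e^{\theta\beta}$ in the range $|k-N/2|\le\zeta N+1$. For $|k-N/2|\ge\zeta N$, Hoeffding's inequality gives $\pi_N(k)\le \mathrm e^{-2\zeta^2N}$. So neighboring values of $\bar\pi_N=\max\{\pi_N,\mathrm e^{-2\zeta^2N}\}$ differ by a factor of at most $\mathrm e^{\theta\beta}$ on all of $\mathbb Z$. The function
$$f(y)=\mathbb E\big[\beta^{-1}\bar\pi_N(\lfloor(y-R')/\beta\rfloor)\,;\ N\ge p_0^2n/2\big]$$
has both required properties. □

**Lemma A.2.** *For $\delta$ close to one and all $x,a,y$, we have $\mathbb P(R_{x,a}<y)\le\mathbb P(R_x<y)+\mathrm e^{-\kappa H}$.*

*Proof.* We may assume $a\ne\alpha^\star(x)$, $0\le y\le H$, and $H\ge2$. Run the two processes independently until the first time $\sigma\ge1$ at which both are at $o$, and together afterward. The law of $\sigma$ does not depend on $\delta$, and it has an exponential tail by aperiodicity. Then
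$$R_x=G_1+\delta^\sigma R_o,\qquad R_{x,a}=G_2+\delta^\sigma R_o .$$
Here $G_1,G_2\in[0,\sigma]$, the variable $R_o$ is independent of $(G_1,G_2,\sigma)$, and $\mathbb E[G_2-G_1]=\Delta(x,a)\ge\gamma$.

Apply Lemma A.1 with $\eta=\min\{1,\gamma/4\}$ and with $\theta$ so small that $18\,\mathbb E[\sigma(\mathrm e^{10\theta\sigma}-1)]\le\gamma/4$. Put
$$y_1=\delta^{-\sigma}(y-G_1)-\eta,\qquad y_2=\delta^{-\sigma}(y-G_2)+\eta .$$
Then $\mathbb P(R_x<y)-\mathbb P(R_{x,a}<y)\ge\mathbb P(\tilde R<y_1)-\mathbb P(\tilde R<y_2)$.

On $\{\sigma\le H\}$ we have $\delta^{-\sigma}\le4$ and $\delta^{-\sigma}-1\le4\sigma/H$. So both $y_1$ and $y_2$ are within $9\sigma$ of $y$, and between them $|f-f(y)|\le f(y)(\mathrm e^{10\theta\sigma}-1)$. The difference of probabilities is therefore at least
$$f(y)\,\mathbb E\big[\delta^{-\sigma}(G_2-G_1)-2\eta-18\sigma(\mathrm e^{10\theta\sigma}-1)\,;\ \sigma\le H\big]-(1+18H)\mathrm e^{-\kappa H}-\mathbb P(\sigma>H).$$
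The expectation does not depend on $y$, and it is at least $\gamma/4-o(1)$ as $\delta\to1$. The first term is thus eventually nonnegative, and the other two are exponentially small. □

**Proof of Theorem 4.2(iii).** For a policy $\alpha$, let $\alpha_t$ follow $\alpha$ for $t$ periods and $\alpha^\star$ afterward. Conditioning on $h_t$ and applying Lemma A.2 gives
$$\mathbb P_{\alpha_{t+1}}(C_0<y)\le\mathbb P_{\alpha_t}(C_0<y)+\mathrm e^{-\kappa H}.$$
Take $T=\lceil H^2\rceil$. When their first $T$ periods coincide, the costs of $\alpha$ and $\alpha_T$ differ by at most $\delta^TH\le H\mathrm e^{-H}$. Hence
$$F(y)\le\mathbb P(R_{x_0}<y+H\mathrm e^{-H})+T\mathrm e^{-\kappa H}.$$
By Theorem 4.1(i), the smallest gap is $\int_0^H\big(F(y)-\mathbb P(R_{x_0}<y)\big)\,dy$. This is at most $H\mathrm e^{-H}+HT\mathrm e^{-\kappa H}$. □

### A.5. Average Costs and Cost-Independent Reformulations

**Proof of Theorem 4.3.** Invariance gives $\mathbb E_\alpha[C\mid h_t]\ge g(x_t)$, and the left side converges to $C$ almost surely. So the Borel set $\{C<\limsup_tg(x_t)\}$ is null under every policy. By Corollary 4.1(ii), some reformulation makes it unattainable almost surely.

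Invariance also gives $g(x)\le Pg(x,a)$. The $T$-th partial sum in the definition of $\Pi$ is therefore at least $g(x_0)-g(x_T)$. It follows that $C+\Pi\ge g(x_0)$ on every attainable trajectory.

Under any policy, the partial sums form a martingale that is bounded below. Fatou's lemma gives $\mathbb E_\alpha[\Pi]\le0$, and Lemma 2.1 gives $\mathbb E[Z(C+\Pi)]\le g(x_0)$. Hence $Z(C+\Pi)=g(x_0)$ almost surely. □

**Proof of Proposition 4.1.** (i) Let $\Pi_{j,t}=\sum_{s<t}\delta^{s+1}(Pv_j(x_s,a_s)-v_j(x_{s+1}))$. For any $\lambda_j>0$, Hoeffding's lemma shows that
$$W(h_t)=\frac1N\sum_j\exp\Big(\lambda_j\Pi_{j,t}-\tfrac18\lambda_j^2\operatorname{sp}(v_j)^2\sum_{s<t}\delta^{2s}\Big)$$
meets the conditions of Corollary 4.1(i). In the resulting reformulation, every attainable trajectory satisfies
$$\Pi_{j,\infty}\le\lambda_j^{-1}\log(N/U)+\lambda_j\operatorname{sp}(v_j)^2H/8 .$$
If $v_j$ is a subsolution, (2) gives $C_0=C_{v_j}-\Pi_{j,\infty}\ge v_j(x_0)-\Pi_{j,\infty}$. Take expectations, using $\mathbb E[\log(1/U)]=1$, and minimize over $\lambda_j$. The minimizing $\lambda_j$ does not depend on the costs. If $v_j$ is constant, then $\Pi_{j,\infty}=0$ and the claim is immediate.

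(ii) The states are $(i,z)$ with $i\in\mathbb Z_n$ and $z\in\{-1,0,1\}$, and $x_0=(0,0)$. A safe action leads to $(i+1,0)$. A gamble leads to $(i+1,\pm1)$ with equal probabilities. For $\xi\in\{-1,1\}^n$, let the cost in state $(i,z)$ be $-\xi_iz$. Then $v^\star(i,z)=-\xi_iz$.

Put $B_i=\sum_{t\equiv i\ (\mathrm{mod}\ n)}\delta^tz_t$. The gap is $\mathbb E[\sup\sum_i\xi_iB_i]$, with the supremum over attainable trajectories. Let $\xi$ be uniform and independent of the scenario. The contraction lemma (Shalev-Shwartz and Ben-David 2014, Lemma 26.9) states that applying a 1-Lipschitz function to each coordinate cannot increase such an average. The average gap is therefore at least $\mathbb E[\sup\sum_i\xi_i|B_i|]$.

Now use the policy that gambles exactly when entering an index with $\xi_i=1$. For the other indices, $B_i=0$. For these indices, Khintchine's inequality with constant $1/\sqrt2$ (Szarek 1976) gives
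$$\mathbb E|B_i|\ge\Big(\frac{\delta^{2n}}{2(1-\delta^{2n})}\Big)^{1/2}\ge\frac18\sqrt{H/n},$$
because $\delta^n\ge1/4$ and $1-\delta^{2n}\le2n/H$. On average $n/2$ indices have $\xi_i=1$, so the average gap is at least $\sqrt{nH}/16$. □
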